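\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\Pop}{\mathsf{Pop}}
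\newcommand{\Flip}{\mathsf{Flip}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\Div}{\mathsf{Div}}
\newcommand{\Res}{\mathsf{Res}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\diag}{diag}

\title{Existence of Invariant Sets Is Undecidable for Stable Planar Switching Systems with Convex Semialgebraic Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stable discrete time linear switching systems with additive disturbances and convex state constraints. Their minimal invariant set can be approximated to any accuracy, and if it lies in the interior of the constraints, the maximal one is found in finitely many iterations. We show that it is nevertheless undecidable whether an admissible invariant set exists. First, we prove this for one fixed planar system, with contracting rational matrices, arbitrary switching and a single convex semialgebraic disturbance set. The only input is a rational constraint polygon. For the same system the interior condition is undecidable, and the number of iterations has no computable bound. The dimension cannot be lowered. Second, we prove that existence is undecidable in dimension three when all sets are rational polytopes, the disturbance set may depend on the mode, and the switching is constrained by a graph. The planar case with polygonal disturbances remains open.
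\end{abstract}

\section{Introduction}

Invariant sets are the usual certificates of safety for linear systems with disturbances, see \citet{KG98} and the monograph \citet{BM08}. The theory extends to difference inclusions and arbitrary switching \citep{Bla94,Kou05,WA26}. \citet{ASJ17} extended it to switching sequences constrained by a graph, where a \emph{multi-set}, with one set per node, takes the place of the invariant set.

In all these settings, stability makes two computations possible. The minimal invariant set can be enclosed from inside and outside to any accuracy \citep{Rak05}. Moreover, if it lies in the interior of the constraints, a backward iteration reaches the maximal admissible invariant set in finitely many steps \citep[Theorem~3]{ASJ17}. One question is left, and it comes before both computations: \emph{does an admissible invariant set exist at all?} Approximation answers it unless the minimal set touches the boundary of the constraints from inside. One may hope that contraction and convexity make this critical case tractable too, at least in the plane. We show that they do not.

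Several negative results are known nearby, see Table~\ref{tab}. Boundedness of matrix products is undecidable \citep{BT00}, but this concerns marginal stability. Reachability for time-invariant systems with polytopic inputs is as hard as the Positivity Problem \citep{Fij19}. The undecidable threshold problems for discounted sums of \citet{MHC03} and \citet{BGP17} are the closest to ours. They can be read as safety problems for stable systems, whose dimension is the number of states of a probabilistic automaton. Constructions in low dimension use a non-convex safe set \citep{Dub93}, or dynamics that test the state \citep{KCG94,KPS08,Mon26}. Recently, \citet{Qua26} proved that mortality is undecidable for $2\times2$ integer matrices. Mortality is an exact algebraic event, whereas a violation of a closed constraint persists under small perturbations. We do not use their theorem, and we build a simulation in which every test has a fixed tolerance.

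\begin{table}[t]
\centering\small
\begin{tabular}{|l|c|l|}\hline
\textbf{Undecidable question} & \textbf{Dimension} & \textbf{Source}\\\hline
Boundedness of matrix products & large & \citet{BT00}\\\hline
Threshold for a discounted sum & large & \citet{MHC03,BGP17}\\\hline
A self-affine set avoids a segment & 2 & \citet{Dub93}\\\hline
Some matrix product is zero & 2 & \citet{Qua26}\\\hline
Safety: stable system, convex semialgebraic sets & 2 & Theorem~\ref{thm:plane}, Corollary~\ref{cor:plane}\\\hline
Safety: stable system, polytopes, graph & 3 & Theorem~\ref{thm:poly}\\\hline
\end{tabular}
\caption{The results of this paper and related undecidability results.}\label{tab}
\end{table}

Our contributions are the following.

\noindent$\bullet$ We construct one planar system $x(t+1)=A_{\sigma(t)}x(t)+w(t)$, $w(t)\in\cW$, with arbitrary switching, rational matrices of arbitrarily small norm, and a convex semialgebraic set $\cW$. Given a rational polygon, \emph{it is undecidable whether the polygon contains an invariant set, and undecidable whether its interior contains the minimal one}. Both questions are decidable for scalar systems.

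\noindent$\bullet$ We show that one more dimension removes the need for curved sets. For constrained switching systems in $\R^3$ with rational polytopic data, existence of an admissible invariant multi-set is undecidable.

\noindent$\bullet$ We apply the planar result to three standard tasks. (i) The number of backward iterations has no computable bound, even on the instances where termination is guaranteed. (ii) The critical disturbance scaling cannot be compared with $1$. (iii) Convexity of a member of the minimal invariant multi-set cannot be decided.

\noindent\textbf{Outline}: Section~\ref{sec:pre} gives the setting. Section~\ref{sec:prog} simulates a counter machine by M\"obius maps of one variable. Section~\ref{sec:plane} makes this variable the slope of a supporting line of the minimal invariant set. Section~\ref{sec:poly} treats polytopes, Section~\ref{sec:app} contains the applications, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

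\begin{remark}
The set $\cW$ of the planar construction is designed for the reduction and has a curved boundary. We do not settle the planar problem for polygonal or ellipsoidal disturbance sets.
\end{remark}

\section{Preliminaries}\label{sec:pre}

We use the maximum norm $\|\cdot\|$ on $\R^d$ and the matrix norm it induces. The closed ball of radius $\alpha$ is $\B(\alpha)$, and $\oplus$ is the Minkowski sum. A \emph{C-set} is compact and convex and has the origin as an interior point. The support function of a compact set $\cS$ is $h_\cS(c)=\max_{x\in\cS}c^\top x$. Semialgebraic sets are defined by polynomial inequalities with rational coefficients. First-order statements about them are decidable, and sets defined from them by first-order formulas are semialgebraic \citep{Tar51}. We write $\PP=\R\cup\{\infty\}$ for the projective line. An invertible matrix $\left[\begin{smallmatrix}\alpha&\beta\\ \alpha'&\beta'\end{smallmatrix}\right]$ acts on $\PP$ by the M\"obius map $y\mapsto(\alpha y+\beta)/(\alpha' y+\beta')$.

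\subsection{System and Assumptions}

We use the model of \citet{ASJ17}. Let $\cG(\cV,\cE)$ be a directed graph whose edges $(i,j,\sigma)$ go from a node $i$ to a node $j$ and carry a mode $\sigma\in\{1,\dots,N\}$. The System is
\begin{equation}\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t)+w(t),\qquad w(t)\in\cW_{\sigma(t)},\qquad (z(t),z(t+1),\sigma(t))\in\cE,
\end{equation}
with $x(t)\in\R^d$, and the constraints are $x(t)\in\cX_{z(t)}$. \emph{Arbitrary switching} is the case of one node with a loop for each mode. In that case we omit the node index.

\begin{assumption}[Sets]\label{a1}
All $\cX_j$ and all $\cW_\sigma$ are semialgebraic C-sets.
\end{assumption}
\begin{assumption}[Contraction]\label{a2}
The matrices are rational, and $\|A_\sigma\|\le\rho$ for a rational $\rho<1$.
\end{assumption}
\begin{assumption}[Connectedness]\label{a3}
The graph is strongly connected and has at least one edge.
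\end{assumption}

These imply the four standing assumptions of \citet{ASJ17}. In particular, stability is evident from the data, so none of the difficulty below comes from deciding it.

\subsection{Invariant multi-sets}

\begin{definition}
A family $\{\cS^j\}_{j\in\cV}$ of nonempty sets is an \emph{invariant multi-set} if $A_\sigma\cS^i\oplus\cW_\sigma\subseteq\cS^j$ for all $(i,j,\sigma)\in\cE$. It is \emph{admissible} if $\cS^j\subseteq\cX_j$ for all $j\in\cV$.
\end{definition}

Let $\cF_0^j=\{0\}$ and $\cF^j_{l+1}=\bigcup_{(i,j,\sigma)\in\cE}(A_\sigma\cF^i_l\oplus\cW_\sigma)$. The next statement is standard, see \citet{Hut81} and \citet[Theorem~1]{ASJ17}.

\begin{fact}\label{fact:min}
Under Assumptions~\ref{a1}--\ref{a3}, there is a unique family of nonempty compact sets with $\cS_m^j=\bigcup_{(i,j,\sigma)\in\cE}(A_\sigma\cS_m^i\oplus\cW_\sigma)$, called the minimal invariant multi-set. The following hold.
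\begin{itemize}
\item[(i)] If all $\cW_\sigma\subseteq\B(\alpha)$, then $\cF^j_l\subseteq\cS^j_m\subseteq\cF^j_l\oplus\B(\alpha\rho^l/(1-\rho))$.
\item[(ii)] An admissible invariant multi-set exists if and only if $\cS_m^j\subseteq\cX_j$ for all $j$. This holds if and only if every trajectory from the origin satisfies the constraints.
\item[(iii)] Under arbitrary switching with a common disturbance set $\cW$,
\begin{equation}\label{eq:value}
h_{\cS_m}(c(0))=\max_{\sigma_0,\sigma_1,\dots}\ \sum_{l\ge0}h_\cW(c(l)),\qquad c(l+1)=A_{\sigma_l}^\top c(l),
\end{equation}
and the maximum is attained.
\end{itemize}
\end{fact}

\subsection{Counter machines}

A \emph{machine} holds a positive integer $n$ and has finitely many states. They include a start state and two halting states, $\acc$ and $\rej$. Each non-halting state carries one of the following instructions, with $p\in\{2,3\}$:
\begin{itemize}
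\item replace $n$ by $pn$ and go to a given state;
\item if $p$ divides $n$, replace $n$ by $n/p$ and go to a given state, and otherwise go to another given state.
\end{itemize}
This is a two-counter machine whose counters are the exponents of $2$ and $3$. After a computable encoding of the input, such machines simulate all Turing machines \citep[Chapter~14]{Min67}. We apply this to the standard inseparable pair, formed by the programs that output $0$ and those that output $1$ on their own index \citep[Chapter~7]{Rog67}.

\begin{fact}\label{fact:machine}
There is a machine whose sets $\cN_\acc$ of accepted inputs and $\cN_\rej$ of rejected inputs are both $\Sigma^0_1$-complete, and such that no decidable set contains $\cN_\rej$ and is disjoint from $\cN_\acc$.
\end{fact}

Here $\Sigma^0_1$ is the class of recursively enumerable sets, and $\Pi^0_1$ is the class of their complements. We fix this machine for the rest of the paper.

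\section{The Program and the Program Graph}\label{sec:prog}

We store the integer $n$ in one register as $y=1+\tau^n$, where $\tau$ is small. The exponent can be read by rescaling $y-1$, but this destroys it. The remedy is that a M\"obius map can copy it: the series $1/(1-\tau^n)=1+\tau^n+\tau^{2n}+\cdots$ contains the gap $n$ infinitely often.

\subsection{Blocks}

For now, $\tau$ is an indeterminate, and $y$ is a formal Laurent series over $\Q$ or $\infty$. We write $y\approx1$ if $y\in1+\tau\Q[[\tau]]$. A \emph{block} is a finite list of operations of three types.
\begin{itemize}
\item[(M)] Apply a fixed M\"obius map with rational coefficients.
\item[(S)] Multiply $y$ by $\tau^{k}$, or by $\tau^{-k}$, with the sign fixed in advance. The integer $k\ge1$ is chosen freely, possibly within a prescribed residue class.
\item[(T)] Test whether $y\approx1$.
\end{itemize}
A \emph{run} is a choice of the exponents. It is \emph{successful} if all tests pass. For a rational $a\ne0$ we use the abbreviations
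\begin{align*}
\Pop(a):&\quad y\leftarrow (y-1)/a;\quad y\leftarrow\tau^{-k}y;\quad\text{test},\\
\Flip(a):&\quad y\leftarrow 1+a/(y-1);\quad y\leftarrow\tau^{k}y;\quad\text{test},\\
\Add(a):&\quad y\leftarrow\tau^{-k'}y;\quad y\leftarrow y+a;\quad y\leftarrow\tau^{k}y;\quad\text{test}.
\end{align*}
Comparing leading terms gives their effect.

\begin{fact}\label{fact:macro}
Let $y\approx1$. Then $\Add(a)$ passes if and only if $k=k'$, and it returns $y+a\tau^k$. Each of $\Pop(a)$ and $\Flip(a)$ passes if and only if $y=1+a\tau^kU$ with $U\approx1$. They return $U$ and $1/U+\tau^k$, respectively.
\end{fact}

\begin{definition}\label{def:blocks}
For $p\in\{2,3\}$ and $1\le r<p$ we define the blocks
\begin{align*}
\Res(p,r):&\quad \Flip(1)\text{ with }k\equiv r \pmod p,\\
\Mul(p):&\quad y\leftarrow\tfrac1{3-2y};\ \ \Add(-2^i)\text{ for }i=1,\dots,p-1;\ \ \Flip(2^p);\ \ \Add(2);\ \ \Flip(1),\\
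\Div(p):&\quad y\leftarrow2y-1;\ \ \Add(-1);\ \ y\leftarrow\tfrac1y;\ \ \Pop(1)\ (p-1\text{ times});\ \ \Pop(-1);\\
&\quad y\leftarrow\tfrac1y;\ \ \Pop(-3);\ \ \mathsf{End}(p),
\end{align*}
where $\mathsf{End}(2)$ is $y\leftarrow\frac{3y+5}{6y+2}$, and $\mathsf{End}(3)$ is $\Pop(-\frac43)$; $y\leftarrow\frac1y$; $\Pop(2)$; $y\leftarrow\frac{1+y}{2y}$.
\end{definition}

\begin{example}
With $v=\tau^n$, the successful run of $\Mul(2)$ is
\[
1+v\ \to\ \frac1{1-2v}\ \to\ 1+\frac{4v^2}{1-2v}\ \to\ 1-2v+v^2\ \to\ 1+v^2\ \to\ 1+v^2 .
\]
Each $\Add$ guesses where a term must be cancelled. A wrong guess leaves a wrong leading coefficient, which the next $\Flip$ detects.
\end{example}

\begin{lemma}\label{lem:blocks}
Start from $y=1+\tau^n$ with $n\ge1$.
\begin{itemize}
\item[(i)] $\Mul(p)$ always has a successful run, $\Div(p)$ has one if and only if $p\mid n$, and $\Res(p,r)$ has one if and only if $n\equiv r\pmod p$. The run is unique and returns $1+\tau^{pn}$, $1+\tau^{n/p}$ and $1+\tau^n$, respectively.
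\item[(ii)] Let $m=n/p$ for $\Div(p)$, let $m=n$ otherwise, and put $v=\tau^m$. In the successful run every exponent is a fixed positive integer multiple of $m$. Before and after each operation the register equals $v^iU(v)$, where the integer $i$ and the rational function $U$ do not depend on $n$, and $U(0)=1$.
\end{itemize}
\end{lemma}

We now give $\tau$ a numerical value. The formal test then becomes a test with a fixed tolerance.

\begin{lemma}\label{lem:num}
There is a rational $\delta\in(0,1/4)$ such that the following holds for all sufficiently small $\tau>0$. Let $y$ be the register before or after an operation, in any run of one of these blocks from any $1+\tau^n$. Its numerical value satisfies $|y-1|\le\delta$ if $y\approx1$, and $|y-1|>2\delta$ otherwise.
\end{lemma}

We fix such a rational $\tau$, so small that the finitely many functions $U$ of Lemma~\ref{lem:blocks}(ii) are finite and positive on $[0,\tau]$.

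\subsection{The Program Graph}

The \emph{Program Graph} is a flow chart of the machine. Each node $j\neq\rej$ has one or two successors and a M\"obius map $f_j$, which is applied on leaving $j$. The map is the identity unless we say otherwise. Some nodes are marked as \emph{test nodes}. The graph is built as follows.
\begin{itemize}
\item Each machine state is a node. The node $\rej$ has no successor. The node $\acc$ is a test node on a cycle of length two.
\item A multiplication state leads to its own copy of $\Mul(p)$. A division state leads, through binary branchings, to its own copies of $\Div(p)$ and $\Res(p,r)$, $1\le r<p$.
\item Each copy begins with an \emph{entry node} and ends with an \emph{exit node}, both test nodes. The exit node leads to the next state of the machine.
\item An operation (M) is a node with that map, and (T) is a test node. An operation (S) with $k\equiv r\pmod p$ is a cycle with $p$ nodes that multiply by $\tau^{\pm1}$. After the $r$-th of them comes a branching node, where the cycle may be left. For unrestricted $k$ we take $p=r=1$.
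\item Finally, two new nodes are inserted in series on each edge that leaves a branching node. The two immediate successors of a branching node are called \emph{twins}.
\end{itemize}

Given an input $n$, a \emph{walk} begins at the start state with $y=1+\tau^n$. It is \emph{valid} if $|y-1|\le2\delta$ at each test node that it visits. The \emph{true walk} follows the computation of the machine through successful runs. It is infinite unless it ends at $\rej$.

\begin{proposition}\label{prop:graph}
\begin{itemize}
\item[(i)] A valid walk agrees with the true walk up to each of its visits to a state node or an exit node.
\item[(ii)] For each node $j\ne\rej$ there is a closed arc $J_j\subseteq[0,\infty]$, with endpoints in $\Q\cup\{\infty\}$ and $f_j(J_j)\subseteq[0,\infty]$, which contains the register whenever a true walk visits $j$. For test nodes we can take $J_j=[1-\delta,1+\delta]$.
\end{itemize}
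\end{proposition}

\section{The Planar System}\label{sec:plane}

By \eqref{eq:value}, the support function of $\cS_m$ is the value of an optimal switching problem for a vector $c=(c_1,c_2)$. The slope $s=c_1/c_2$ moves by M\"obius maps. We let this slope encode both the node and the register. The System cannot test its state or forbid a mode, so we arrange instead that every illegal move lowers the sum in \eqref{eq:value}.

\subsection{The matrices}

Let $\Omega=\PP\setminus(-4,-1)$, which contains $[0,\infty]$ in its interior. For $j\ne\rej$ we choose a closed arc $J_j^+$ with rational endpoints that contains $J_j$ in its interior and satisfies $J^+_j\cup f_j(J_j^+)\subseteq\Omega$. For test nodes we take $J^+_j=[1-2\delta,1+2\delta]$. Let $M_j$ be a rational matrix of $f_j$. We take $M_j=I$ for the identity and $M_j=\diag(\tau^{\pm1},1)$ for the scalings.

Each node receives a chart $\phi_j$ with matrix $C_j$, and each edge $e$ from $j$ to $j'$ receives a matrix $B_e$:
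\begin{equation}\label{eq:B}
\phi_j(y)=b_j+\frac{a_j}{y-\omega_j},\qquad
C_j=\begin{bmatrix}b_j&a_j-b_j\omega_j\\1&-\omega_j\end{bmatrix},\qquad
B_e=\pm\tau^{-K_j}C_{j'}M_jC_j^{-1}.
\end{equation}
The sign depends only on $j$. We write $I_j=\phi_j(J_j)$ and $I_j^+=\phi_j(J_j^+)$.

\begin{lemma}\label{lem:mat}
There are rationals $\omega_j\in(-4,-1)$ and $a_j\ne0$, distinct integers $b_j$, integers $K_j$ and signs such that the following hold.
\begin{itemize}
\item[(i)] $\phi_j(\Omega)\subset(b_j-\frac12,b_j+\frac12)$ for every node $j$.
\item[(ii)] If $e\neq e'$ leave the same node, then $B_{e'}=\diag(-1,1)B_e$. Hence the second coordinate $\ell_j(s)$ of $B_e(s,1)^\top$ depends only on the source $j$ of $e$.
\item[(iii)] For distinct nodes $i,j\ne\rej$ and all $s\in I_j^+$, we have $\ell_j(s)\ge3+\max\{0,\ell_i(s)\}$.
\end{itemize}
\end{lemma}

The modes of the Planar System are the edges of the Program Graph, and the switching among them is arbitrary. The matrices are
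\[
A_e=\theta B_e^\top,\qquad\theta=\tau^K,
\]
where $K$ is a large integer. We say that $c$ \emph{represents} the pair $(j,y)$ if $c_2>0$, $y\in\Omega$ and $c_1/c_2=\phi_j(y)$. A step $c\mapsto A_e^\top c$ from such a vector is \emph{proper} if $e$ leaves $j$ and $y\in J^+_j$. By Lemma~\ref{lem:mat}(iii), the new vector then represents $(j',f_j(y))$, where $j'$ is the target of $e$. Thus the nodes at which consecutive proper steps are taken form a valid walk.

Let $\lambda_j(c)$ be the absolute value of the second coordinate of $C_j^{-1}c$. It is positive when $c$ represents $(j,y)$ with $y\ne\infty$. The next lemma says that the size of $c$ at the end of a block can be predicted at its beginning.

\begin{lemma}\label{lem:size}
Let $K$ be sufficiently large. For each block copy, with entry node $j$ and exit node $j'$, there are a real algebraic $\Gamma_j>0$ and a rational $\gamma_j>2$ with the following property. If $c$ represents $(j,1+\tau^n)$ and the steps of a successful run take $c$ to $c'$, then
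\[
\lambda_{j'}(c')=\Gamma_j\,\tau^{\gamma_jn}\,\lambda_j(c).
\]
\end{lemma}

\subsection{The disturbance set}

Let $\bar s=1+\max_j|b_j|$, and let $\Lambda\ge3$ be an integer with $\|B_e(s,1)^\top\|_1\le\Lambda$ for all $e$ and all $|s|\le\bar s$. For a small rational $\nu>0$ we define the potential
\[
\Phi(c)=c_2+\nu\,c_1^2/c_2\qquad(c_2>0).
\]
We choose $\cW$ so that the sum \eqref{eq:value} telescopes against $\Phi$ along the true walk. Potentials of this kind are familiar from ergodic optimization \citep{Jen19}.

For $s\in I_j^+$ let $\psi_j(s)=\Phi(B_e(s,1)^\top)$, where $e$ leaves $j$. Since $\Phi$ is even in $c_1$, Lemma~\ref{lem:mat}(ii) shows that the choice of $e$ does not matter. Let $\chi_j:\R\to[0,1]$ be a piecewise polynomial $C^2$ function with rational data, equal to $1$ on $I_j$ and to $0$ outside $I_j^+$. Let $\Theta\ge\Lambda+3$ be an integer with $\Theta\geq\psi_j$ on $I_j^+$ for all $j$. The intervals $I_j^+$ are disjoint, and we put
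\[
\psi=\sum_j\chi_j\psi_j+\Big(1-\sum_j\chi_j\Big)\Theta .
\]

We also need to reward acceptance, and to penalize a walk that stays in a loop for ever. For the latter, each block charges a deposit at its entry and returns it at its exit. For $s\in I^+_j$ we set
\[
g_j(s)=\begin{cases}
-\Gamma_j\,|\phi_j^{-1}(s)-1|^{\gamma_j}\,\lambda_j(s,1)&\text{if $j$ is an entry node},\\
\lambda_j(s,1)&\text{if $j$ is an exit node or }j=\acc,\\
0&\text{otherwise},
\end{cases}
\]
and $G=\sum_j\chi_jg_j$. Both $\psi$ and $G$ are $C^2$ and semialgebraic. For a small rational $\kappa>0$ we define
\begin{gather}
H(s)=1+\nu s^2-\theta\psi(s)+\theta\kappa G(s),\label{eq:H}\\
\cW=\conv\Big(\B(\nu)\cup\big\{\big(H'(s),\,H(s)-sH'(s)\big):|s|\le\bar s\big\}\Big).\label{eq:W}
\end{gather}
The same set $\cW$ is used in every mode.

\begin{lemma}\label{lem:W}
Given $\rho\in(0,1)$, we can choose $\nu$, $K$ and $\kappa$ so that $\|A_e\|\le\rho$ for all $e$, $\kappa|G|\le1$, and the following hold.
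\begin{itemize}
\item[(i)] $\cW$ is a semialgebraic C-set, and $h_\cW(s,1)=H(s)$ for $|s|\le\bar s$.
\item[(ii)] $\cS_m\subseteq(\{0\}\times[0,1])\oplus\B(1/\Lambda)$.
\end{itemize}
\end{lemma}

\subsection{The minimal invariant set}

We call $R(c)=c_2\,G(c_1/c_2)$ the \emph{reward} at $c$.

\begin{proposition}\label{prop:step}
Let $c$ represent $(j,y)$, let $e$ be any mode, and put $c'=A_e^\top c$.
\begin{itemize}
\item[(i)] If the step is proper, then $h_\cW(c)\le\Phi(c)-\Phi(c')+\theta\kappa R(c)$, with equality when $y\in J_j$.
\item[(ii)] Otherwise, $h_\cW(c)+h_{\cS_m}(c')\le\Phi(c)-\theta c_2$.
\end{itemize}
\end{proposition}

Let $s_n$ be the image of $1+\tau^n$ in the chart of the start state, and let
\[
\cX_n=\{x\in\B(2):\ s_nx_1+x_2\le1+\nu s_n^2\}.
\]
This is a rational polygon with at most five sides. It is a C-set and is computable from $n$.

\begin{theorem}\label{thm:plane}
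For every $\rho\in(0,1)$ there are invertible matrices $A_1,\dots,A_N\in\Q^{2\times2}$ with $\|A_\sigma\|\le\rho$ and a semialgebraic C-set $\cW\subset\R^2$ with the following property. Under arbitrary switching, the minimal invariant set $\cS_m$ and the polygons $\cX_n$ satisfy:
\begin{itemize}
\item[(i)] if the machine rejects $n$, then $\cS_m\subset\interior\cX_n$;
\item[(ii)] if it runs for ever on $n$, then $\cS_m\subseteq\cX_n$ and $\cS_m$ meets the boundary of $\cX_n$;
\item[(iii)] if it accepts $n$, then $\cS_m\not\subseteq\cX_n$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:plane}
Fix the system of Theorem~\ref{thm:plane}, and let the input be a rational polygonal C-set $\cX$.
\begin{itemize}
\item[(i)] Existence of an admissible invariant set is $\Pi^0_1$-complete.
\item[(ii)] The condition $\cS_m\subset\interior\cX$ is $\Sigma^0_1$-complete.
\item[(iii)] No algorithm halts on every $\cX$, answers ``safe'' whenever $\cS_m\subset\interior\cX$, and answers ``unsafe'' whenever $\cS_m\not\subseteq\cX$.
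\end{itemize}
\end{corollary}

In (iii) the algorithm may give either answer in the critical case. It is only required to stop.

\begin{remark}
The dimension is optimal, for constrained switching as well. The convex hulls of the sets $\cS_m^j$ form an invariant multi-set. For $d=1$, both questions therefore ask whether there are compact intervals, one per node, that satisfy finitely many inclusions. This is a decidable first-order statement.
\end{remark}

\section{The Polytopic System}\label{sec:poly}

In $\R^3$ a constraint has enough coefficients to carry the counter and to check it, so no curvature is needed. We pull the constraint back along the switching sequence, and keep two of its coefficients equal to two different powers of $\tau^n$. After $m$ turns of a loop, the slack at the exit of the loop is proportional to $u^D-2u^a+1$ plus smaller terms, where $u=\tau^{n-m}$ and $0<a<D$. This is a variant of the familiar test of equality by a square. The slack is clearly positive unless $m=n$. When $m=n$ the main terms cancel, and the smaller terms hold the next value of the counter.

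This mechanism can only decrease the counter. We therefore divide it by $5$ at every step, and let an initial loop guess a supply of factors $5$.

\begin{theorem}\label{thm:poly}
Consider Systems \eqref{eq:sys} in $\R^3$ with a strongly connected graph, rational matrices with $\|A_\sigma\|\le1/100$, and C-sets $\cW_\sigma$, $\cX_j$ that are rational polytopes. Existence of an admissible invariant multi-set for such a System is $\Pi^0_1$-complete.
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{The number of backward iterations}

Under arbitrary switching, the maximal admissible invariant set is computed by
\[
\cB_0=\cX,\qquad\cB_{l+1}=\{x\in\cX:\ \{A_\sigma x\}\oplus\cW\subseteq\cB_l\text{ for all }\sigma\}.
\]
If $\cS_m\subset\interior\cX$, the sequence becomes constant at some first index $k(\cX)$. Known bounds on this index involve the gap between $\cS_m$ and the boundary of $\cX$ \citep[Theorem~3]{ASJ17}. The gap cannot be replaced by any computable measure of the size of the data.

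\begin{proposition}\label{prop:iter}
For the system of Theorem~\ref{thm:plane}, no total computable function $F$ satisfies $k(\cX)\le F(\cX)$ for all rational polygonal C-sets $\cX$ with $\cS_m\subset\interior\cX$.
\end{proposition}

\subsection{Polytopic uncertainty and disturbance scaling}

A convex set that is invariant for $A_1,\dots,A_N$ is invariant for all their convex combinations. Hence Corollary~\ref{cor:plane}(i) also holds for a planar system with time-varying polytopic uncertainty.

Next, let $\alpha^\star(\cX)$ be the largest $\alpha$ for which the disturbance set $\alpha\cW$ allows an admissible invariant set. This critical scaling is studied for time-invariant systems by \citet{SSC16}. It equals $\max\{\alpha:\alpha\cS_m\subseteq\cX\}$, so by Fact~\ref{fact:min}(i) it can be computed to any accuracy. In the three cases of Theorem~\ref{thm:plane}, $\alpha^\star(\cX_n)$ is greater than, equal to and smaller than $1$. Thus none of these three relations is decidable.

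\subsection{Convexity of the minimal invariant multi-set}

In computations the members of the minimal invariant multi-set are usually replaced by their convex hulls. One cannot tell in general whether this changes a given member.

\begin{proposition}\label{prop:convex}
For planar Systems with two nodes that satisfy Assumptions~\ref{a1}--\ref{a3}, it is undecidable whether the member $\cS_m^2$ is convex.
\end{proposition}

\section{Conclusions}\label{sec:con}

We asked whether stability and convexity suffice to decide the existence of an admissible invariant set. They do not, already for one planar system with arbitrary switching and a single semialgebraic disturbance set, and for polytopic constrained switching systems in dimension three. In the planar setting, the interior condition behind finite termination cannot be checked either, and no exact algorithm can stop on all inputs.

The planar problem with polygonal or ellipsoidal disturbances remains open. Our construction shapes the curvature of $\cW$ to make the loops neutral, and we do not know how to do this with those sets. We have also made no attempt to reduce the number of modes.

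\appendix
\section{Proofs}

\subsection{Proof of Fact~\ref{fact:min}}

The map that takes $\{\cF^j_l\}$ to $\{\cF^j_{l+1}\}$ is a $\rho$-contraction on families of nonempty compact sets, in the Hausdorff metric. So it has a unique fixed point, which attracts every family. Since $0\in\cW_\sigma$, the sets $\cF^j_l$ increase with $l$, and (i) follows.

The closure of an admissible invariant multi-set is again one. Iterating the map from singletons inside it shows that it contains $\{\cS^j_m\}$. Conversely, $\{\cS^j_m\}$ is invariant. Together with (i), this gives (ii).

For (iii), the fixed point equation gives $h_{\cS_m}(c)=h_\cW(c)+\max_\sigma h_{\cS_m}(A^\top_\sigma c)$. We iterate this identity and use $c(l)\to0$. Choosing a maximizing mode at each step attains the value. \qed

\subsection{Proof of Lemma~\ref{lem:blocks}}

We use Fact~\ref{fact:macro} throughout. It gives the claims for $\Res(p,r)$ at once.

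\emph{The block $\Mul(p)$.} Let $v=\tau^n$. After the first $p-1$ additions the register is
\[
y=\sum_{i\ge0}2^iv^i-\sum_{i=1}^{p-1}2^i\tau^{k_i},
\]
with arbitrary $k_i\ge1$. For $k\geq1$, the coefficient of $\tau^k$ is $\varepsilon_k-\sum_{i:k_i=k}2^i$, where $\varepsilon_k=2^{k/n}$ if $n\mid k$ and $\varepsilon_k=0$ otherwise. By uniqueness of binary expansions, it equals $2^p$ only for $k=pn$. So $\Flip(2^p)$ can pass only if the coefficients at $n,\dots,(p-1)n$ vanish, which forces $k_i=in$ for each $i$.

In that case $y=1+2^pv^p/(1-2v)$, and $\Flip(2^p)$ returns $1-2v+v^p$. After $\Add(2)$ we have $y-1=-2v+2\tau^k+v^p$. Its leading coefficient is $2$ for $k<n$, $-2$ for $k>n$, and $1$ for $k=n$. Thus $\Flip(1)$ forces $k=n$ and returns $1+v^p$.

\emph{The block $\Div(p)$.} After $\Add(-1)$ the register is $Y=1-v+2\tau^n$, where $v=\tau^m$ and $m\ge1$ is arbitrary. We have
\[
\frac1Y=\frac1{1-v}-\frac{2\tau^n}{(1-v)Y}.
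\]
After the constant term, the list of nonzero coefficients of $1/Y$ therefore begins with $\lceil n/m\rceil-1$ ones. The next entry is $-1$ if $m\mid n$, and $-2$ otherwise. The $p$ operations $\Pop$ can pass exactly when this list begins with $p-1$ ones followed by $-1$, that is, when $n=pm$. The rest of the run is forced.

For $p=2$ we have $Y=1-v+2v^2$, and the values from $1/Y$ onwards are
\[
\frac1Y,\quad\frac{1-2v}Y,\quad\frac{1+2v}Y,\quad\frac Y{1+2v},\quad\frac{1-\frac23v}{1+2v},\quad1+v .
\]
For $p=3$ we have $Y=1-v+2v^3$. With $Z=1+2v+2v^2$, the values are
\begin{gather*}
\frac1Y,\quad\frac{1-2v^2}Y,\quad\frac{1-2v-2v^2}Y,\quad\frac ZY,\quad\frac YZ,\quad\frac{1+\frac23v-\frac23v^2}Z,\\
\frac{1+2v}Z,\quad\frac Z{1+2v},\quad\frac1{1+2v},\quad1+v .
\end{gather*}
This proves (i). In each successful run the exponents are $m$, $2m$ or $3m$, and the values found above are fixed rational functions of $v$ equal to $1$ at $v=0$. Each value inside a $\Pop$, $\Flip$ or $\Add$ is a power of $v$ times its input or its output. This proves (ii). \qed

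\subsection{Proof of Lemma~\ref{lem:num}}

We represent the maps (M) by integer matrices, and the register by a pair $(P,Q)$ of Laurent polynomials with $y=P/Q$, starting from $(1+\tau^n,1)$. An operation (S) only shifts the exponents of $P$. So $P$ and $Q$ have integer coefficients whose absolute values sum to at most an integer $L\ge3$, which does not depend on $n$ or on the run. For numerical $\tau>0$ all the matrices are invertible, so the evaluated pair is nonzero and represents the numerical register. Put $\delta=1/(4L)$.

If $P=0$ or $Q=0$, then $y\in\{0,\infty\}$ and the claim holds. Otherwise let $\alpha\tau^i$ and $\beta\tau^{i'}$ be the leading terms of $P$ and $Q$. For $L\tau\le1/2$,
\[
y=\frac\alpha\beta\,\tau^{i-i'}(1+\eta),\qquad|\eta|\le4L\tau,\qquad1\le|\alpha|,|\beta|\le L .
\]
We have $y\approx1$ exactly when $i=i'$ and $\alpha=\beta$, and then $|y-1|\le4L\tau$. If $i=i'$ and $\alpha\ne\beta$, then $|y-1|\ge1/L-4L^2\tau$. If $i\ne i'$, then $y$ tends to $0$ or $\infty$ as $\tau\to0$, uniformly over all runs. The claim follows. \qed

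\subsection{Proof of Proposition~\ref{prop:graph}}

(i) Suppose that a valid walk is at a non-halting state with $y=1+\tau^n$ and later reaches the exit of the next block. By Lemma~\ref{lem:num}, its run of that block is successful. By Lemma~\ref{lem:blocks}(i), exactly one block at that state has a successful run. This run is unique and performs the instruction of the machine. The exponents determine the path through the block, so the claim follows by induction. From $\acc$ onwards the walk has no choices.

(ii) For test nodes we use Lemma~\ref{lem:num}. By Lemma~\ref{lem:blocks}(ii) and the choice of $\tau$, the register is positive along true walks. So $J_j=[0,\infty]$ works for the scaling nodes and the remaining identity nodes. At a node of type (M), true values lie in the connected set $\{v^iU(v):0<v\le\tau\}$. This set and its image under $f_j$ lie in $(0,\infty)$, again by Lemma~\ref{lem:blocks}(ii). We take for $J_j$ the component of $[0,\infty]\cap f_j^{-1}([0,\infty])$ that contains it. \qed

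\subsection{Proof of Lemma~\ref{lem:mat}}

We choose rationals $\omega_j\in(-4,-1)$ with three properties:
\begin{itemize}
\item twins have the same value;
\item the values at the successors of two twins lie on opposite sides of that common value;
\item $f_j(\omega_j)\ne\omega_{j'}$ for every edge from $j$ to $j'$.
\end{itemize}
Because of the inserted nodes, the first two conditions define a nonempty open set of free parameters. No edge joins a node to itself or to its twin, so the third condition removes only finitely many hypersurfaces.

For $j\ne\rej$ let $p_j=f_j^{-1}(\omega_{j'})$, which does not depend on the successor $j'$. Then $p_j\ne\omega_j$. Also $p_j\notin J_j^+$, since $f_j(J_j^+)\subseteq\Omega$. So the map $y\mapsto1/(y-\omega_j)$ sends $J_j^+$ to a compact interval and $p_j$ to a real number outside it. We choose the sign of $a_j$ so that
\[
\pi_j:=\phi_j(p_j)<\min I_j^+ .
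\]
For a twin we have $p_j=\omega_{j'}\in(-4,-1)$, and the required sign is positive if $p_j<\omega_j$ and negative if $p_j>\omega_j$. Hence two twins require opposite signs.

We can therefore choose distinct nonzero integers $b_j$ and small rationals $a_j$ such that twins have opposite $b_j$ and opposite $a_j$, and such that $\phi_j(\Omega)$ and $\pi_j$ lie in $(b_j-\frac12,b_j+\frac12)$. This gives (i). The matrices $C_j$ of two twins differ by the factor $\diag(-1,1)$ on the left, which gives (ii).

The M\"obius map of $B_e$ sends $\pi_j$ to $\infty$. Thus $\ell_j(s)=\alpha_j(s-\pi_j)$ with $\alpha_j\ne0$, and we choose the sign in \eqref{eq:B} so that $\alpha_j>0$. On $I_j^+$ the function $\ell_j$ is positive, and $\ell_i$ is negative whenever $b_i>b_j$. We now go through the nodes in increasing order of $b_j$. At each node we take $K_j$ so large that, on $I_j^+$, $\ell_j\ge3$ and $\ell_j\ge3+\ell_i$ for all earlier nodes $i$. This gives (iii). \qed

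\subsection{Proof of Lemma~\ref{lem:size}}

Along the run the inner charts cancel, so $c'=\pm\tau^EC_{j'}MC_j^{-1}c$. Here $M$ is the product of the matrices $M_i$, and $E$ is the sum of $K-K_i$, over the nodes $i$ that the run leaves. Let $m$ and $v$ be as in Lemma~\ref{lem:blocks}(ii). The number of visits to each node is an affine function of $m$ with rational coefficients, and the total length has positive slope. Thus
\[
E=(K\beta_1-\beta_2)m+\beta_0,
\]
where the $\beta_i$ are rational, $\beta_1>0$, and $\beta_1,\beta_2$ do not depend on $K$.

By Lemma~\ref{lem:blocks}(ii), $M$ is the value at $v$ of a fixed matrix that is invertible over the ring $\Q[v,v^{-1}]$. The input and the output of the run are $1+v^{i_0}$ and $1+v^{i_1}$ for fixed $i_0,i_1$. So there is an identity
\[
M(v)\,(1+v^{i_0},1)^\top=\mu(v)\,(1+v^{i_1},1)^\top .
\]
Its second coordinate shows that $\mu$ is a Laurent polynomial. Applying $M(v)^{-1}$ shows the same for $1/\mu$. Hence $\mu(v)=\mu_0v^{\beta_3}$ is a monomial, and
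\[
\lambda_{j'}(c')/\lambda_j(c)=|\mu_0|\,\tau^{\beta_0}\,\tau^{(K\beta_1-\beta_2+\beta_3)m}.
\]
Since $m=n$ or $m=n/p$, this has the stated form, and $\gamma_j>2$ for large $K$. \qed

\subsection{Proof of Lemma~\ref{lem:W}}

Let $\Sigma=\{0\}\times[0,1]$. We require that
\begin{equation}\label{eq:open}
H''>0\ \text{ and }\ H>\nu(\bar s+1)\ \text{ on }[-\bar s,\bar s],\qquad
\cW\subset\interior\big(\Sigma\oplus\B(1/(2\Lambda))\big).
\end{equation}
For fixed $\nu$ these conditions on $H$ are open in the $C^2$ norm. For $H=1+\nu s^2$ the curve in \eqref{eq:W} is $(2\nu s,1-\nu s^2)$, so they hold if $\nu$ is small.

We fix such a $\nu$, which fixes $\psi$. Next we take $K$ so large that Lemma~\ref{lem:size} applies, that \eqref{eq:open} holds for $1+\nu s^2-\theta\psi$, and that $\|A_e\|\le\min\{\rho,1/(4\Lambda)\}$. This fixes $G$. Finally we take $\kappa$ so small that $\kappa|G|\le1$ and \eqref{eq:open} holds for \eqref{eq:H}.

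(i) The set $\cW$ is compact, convex and first-order definable, and it contains $\B(\nu)$. The scalar product of $(s,1)$ with the point of the curve at parameter $s'$ is $H(s')+H'(s')(s-s')$. By convexity of $H$, its maximum over $s'$ is $H(s)$. The square $\B(\nu)$ contributes at most $\nu(\bar s+1)<H(s)$.

(ii) We have $\cW\subseteq\B(7/6)$ and $\|A_e\|\le1/12$, so $\cS_m\subseteq\B(2)$. The fixed point equation then gives $\cS_m\subseteq\cW\oplus\B(1/(2\Lambda))\subseteq\Sigma\oplus\B(1/\Lambda)$. \qed

\subsection{Proof of Proposition~\ref{prop:step}}

By homogeneity we may take $c=(s,1)$. By Lemma~\ref{lem:W}(i),
\[
h_\cW(c)=\Phi(c)-\theta\psi(s)+\theta\kappa G(s).
\]

(i) For a proper step, $\Phi(c')=\theta\psi_j(s)$. Moreover $\psi\ge\psi_j$ on $I_j^+$, with equality on $I_j$.

(ii) Let $i$ be the source of $e$. Lemma~\ref{lem:W}(ii) and the definition of $\Lambda$ give
\[
h_{\cS_m}(B_ec)\le\max\{0,\ell_i(s)\}+1\le\Lambda+1 .
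\]
Suppose first that $j=\rej$ or $y\notin J_j^+$. By Lemma~\ref{lem:mat}(i), $s$ then lies in none of the intervals $I^+_{j'}$, so $\psi(s)=\Theta\ge\Lambda+3$. In the remaining case $y\in J_j^+$ and $i\ne j$. Then
\[
\psi(s)\ge\psi_j(s)\ge\ell_j(s)\ge\max\{0,\ell_i(s)\}+3 .
\]
In both cases $\psi(s)\ge h_{\cS_m}(B_ec)+2$. Since $c'=\theta B_ec$ and $\kappa|G|\le1$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:plane}}

Let $c(0)=(s_n,1)$, so that $\Phi(c(0))=1+\nu s_n^2$. By Lemma~\ref{lem:W}(ii), $\cS_m\subset\interior\B(2)$. It is therefore enough to show that $h_{\cS_m}(c(0))-\Phi(c(0))$ is negative, zero and positive in the cases (i), (ii) and (iii).

Take any sequence of modes, and let $T=\sum_lh_\cW(c(l))$ be its value in \eqref{eq:value}. Let $l^\star\le\infty$ be the index of its first step that is not proper. The nodes represented by $c(l)$ for $l<l^\star$ form a valid walk. We sum Proposition~\ref{prop:step}(i) over these indices. If $l^\star<\infty$, we bound the remaining terms by Proposition~\ref{prop:step}(ii). If $l^\star=\infty$, then $\Phi(c(l))\to0$, because $c(l)\to0$ and the slopes are bounded. In both cases
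\begin{equation}\label{eq:T}
T\le\Phi(c(0))+\theta\kappa\sum_{l<l^\star}R(c(l)).
\end{equation}
The inequality is strict if $l^\star<\infty$. It is an equality along an infinite true walk, by Proposition~\ref{prop:graph}(ii).

Rewards occur only at entry nodes, exit nodes and $\acc$. By Proposition~\ref{prop:graph}(i), a valid walk reaches these nodes with a register of the form $1+\tau^{n'}$, where $\chi_j=1$. Hence:
\begin{itemize}
\item the two rewards of a completed block cancel, by Lemma~\ref{lem:size};
\item a block that is entered but not completed contributes a negative amount;
\item each visit to $\acc$ contributes a positive amount.
\end{itemize}

If the machine accepts, the true walk is infinite and gives $T>\Phi(c(0))$. This proves (iii).

If it does not accept, no valid walk visits $\acc$, and \eqref{eq:T} gives $T\le\Phi(c(0))$ for every sequence. When the machine runs for ever, the true walk gives equality. This proves (ii).

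If it rejects, every infinite valid walk stays for ever inside some block. So for every sequence either $l^\star<\infty$ or the total reward is negative, and $T<\Phi(c(0))$. Since the maximum in \eqref{eq:value} is attained, (i) follows. \qed

\subsection{Proof of Corollary~\ref{cor:plane}}

By Theorem~\ref{thm:plane} and Fact~\ref{fact:min}(ii), $\cX_n$ contains an invariant set if and only if $n\notin\cN_\acc$. Likewise, $\cS_m\subset\interior\cX_n$ if and only if $n\in\cN_\rej$. Fact~\ref{fact:machine} gives both hardness claims and (iii).

For membership in the classes we use Fact~\ref{fact:min}(i). We have $\cS_m\not\subseteq\cX$ if and only if $\cF_l\not\subseteq\cX$ for some $l$. We have $\cS_m\subset\interior\cX$ if and only if $\cF_l\oplus\B(\alpha\rho^l/(1-\rho))\subset\interior\cX$ for some $l$. For each $l$ these conditions are decidable. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

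Membership in $\Pi^0_1$ follows as in the previous proof. For hardness, we construct from an input $n_0$ a System that has no admissible invariant multi-set exactly when the machine accepts $n_0$. This proof does not use Sections~\ref{sec:prog} and~\ref{sec:plane}. In it we put $\tau=10^{-3}$ and $D=900$.

\emph{Transitions.} A \emph{transition} $\iota$ is one branch of an instruction. It multiplies the counter by $2$, $3$, $\frac12$, $\frac13$ or $1$, and whether it is enabled depends only on the counter modulo $6$. We give each halting state a transition to itself, always enabled and with factor $1$. The one at $\acc$ is $\iota_\acc$. Let $r_\iota<1$ be the factor of $\iota$ divided by $5$, and let $a_\iota=D(1-r_\iota)$. When $\iota'$ leaves the state that $\iota$ enters, put
\[
L_{\iota\iota'}=\diag\big(\tau^{Dr_\iota},\ \tau^D,\ \tau^{a_{\iota'}r_\iota}\big).
\]
All exponents here are positive integers. Let $\iota_0$ be the first transition taken on input $n_0$. We also define
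\begin{align*}
L_0&=\tau\diag\big(\tau^{a_{\iota_0}n_0},\,1,\,\tau^{Dn_0}\big),\\
E_0(\xi)&=(-\xi_1,\ \xi_2,\ 1+\xi_1+\xi_3),\\
E(\xi)&=(2+2\xi_1+2\xi_3,\ 1+2\xi_1+2\xi_2+2\xi_3,\ -2\xi_1).
\end{align*}

\emph{The graph.} We list \emph{arrows}, each labelled by an affine map. The nodes are the residues $i\in\Z_6$, of which $0$ is the \emph{root}, and the triples $(\iota,\iota',i)$ with $\iota,\iota'$ consecutive and $i\in\Z_{30}$.
\begin{itemize}
\item Loop arrows go from $i$ to $i+1$ with map $L_0$, and from $(\iota,\iota',i)$ to $(\iota,\iota',i+1)$ with map $L_{\iota\iota'}$.
\item Start arrows go from $\pm1\in\Z_6$ to each $(\iota_0,\iota',1)$, with map $E_0\circ L_{\iota_0\iota'}$.
\item Exit arrows go from $(\iota,\iota',i)$ to each $(\iota',\iota'',1)$, with map $E\circ L_{\iota'\iota''}$. They are present when $\iota\ne\iota_\acc$, $5\mid i$, and $\iota$ is enabled at $i$.
\item Final arrows go from each $(\iota_\acc,\iota_\acc,i)$ to the root, with the constant map $(2,\frac12,0)$.
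\item Return arrows go from every node to the root, with the constant map $o=(0,1,0)$.
\end{itemize}
We keep only the nodes reachable from the root, so the graph is strongly connected.

\emph{The System.} An arrow from $j$ to $j'$ with map $T(\xi)=A\xi+b$ becomes an edge from $j'$ to $j$. Its mode has the matrix $A$ and the disturbance set $\conv(\{b+Ao-o\}\cup\B(1/20))$. All matrices have norm at most $6\tau$. In the coordinate $\xi=x+o$, the successors of a point $\xi'$ along this edge form the set
\begin{equation}\label{eq:succ}
\conv\Big(\{T(\xi')\}\cup\big(\{o+A(\xi'-o)\}\oplus\B(1/20)\big)\Big).
\end{equation}
From now on we use this coordinate. The box $\|\xi\|\le3$ is invariant, so it contains every $\cS^j_m$. For $\xi'$ in the box, the second set in \eqref{eq:succ} lies within $1/10$ of $o$.

The constraint at each node is the box. At the root we add $q_0(\xi):=\xi_1+\xi_2+\xi_3\ge0$. These sets contain $o$ in their interior, so they are C-sets in the coordinate $x$. By Fact~\ref{fact:min}(ii), we must show that $q_0$ takes a negative value on $\cS_m^0$ if and only if the machine accepts $n_0$.

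\emph{Pulling back the constraint.} A path of arrows from the root with maps $T_1,\dots,T_l$ carries the affine function $q_0\circ T_1\circ\dots\circ T_l$. Let
\[
q_{\iota,n}(\xi)=\tau^{Dn}(1+\xi_1+\xi_3)-\tau^{a_\iota n}\xi_1+\xi_2 .
\]
With $n=kn_0$ we have
\begin{equation}\label{eq:q0}
\tau^{-k}q_0(L_0^k\xi)=\tau^{a_{\iota_0}n}\xi_1+\xi_2+\tau^{Dn}\xi_3,
\end{equation}
and composing this with $E_0$ gives $q_{\iota_0,n}$. For $m\ge1$ and $u=\tau^{n-m}$ we have
\begin{equation}\label{eq:q}
\tau^{-Dm}q_{\iota,n}(L^m_{\iota\iota'}\xi)=u^D\big(1+\tau^{Dr_\iota m}\xi_1+\tau^{a_{\iota'}r_\iota m}\xi_3\big)-u^{a_\iota}\xi_1+\xi_2 .
\end{equation}
For $m=n$, composing \eqref{eq:q} with $E$ gives exactly $2q_{\iota',r_\iota n}$.

We call an exit or final arrow \emph{timely} if it is taken when $m=n$. We call a path \emph{live} if it consists of loop arrows, start arrows and timely exit arrows. By induction, a live path carries a positive multiple of \eqref{eq:q0} or \eqref{eq:q}. At a timely exit the node records $n$ modulo $30$, so $\iota$ is enabled at $n$ and $r_\iota n$ is an integer. Since $k$ is prime to $6$ at a start arrow, $n$ is always the counter of the machine times an integer prime to $6$. Thus the exits of a live path follow the computation on $n_0$.

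\emph{Acceptance implies a violation.} If the machine accepts after $t$ steps, we take $k=5^t$, follow the computation, and end with a timely final arrow. The value of \eqref{eq:q} at $(2,\frac12,0)$ is then $-\frac12+2\tau^{Dn/5}<0$. The composed map of the path is constant. Its value lies in $\cS^0_m$ by invariance, and $q_0$ is negative there.

\emph{A violation implies acceptance.} Put $\mu=1$ for \eqref{eq:q0} and $\mu=\max\{1,u^D\}$ for \eqref{eq:q}. In both cases the linear part has $1$-norm at most $4\mu$, and the value at $o$ is at least $\mu$. So these functions are positive within $1/10$ of $o$.

If $m\ne n$, then $u^{a_\iota}\le\tau\mu$, because $1\le a_\iota\le D-1$. The function \eqref{eq:q} is then at least $(\frac12-2\tau)\mu$ at $(2,1,0)$ and at $(2,\frac12,0)$. An exit or final arrow maps the box to within $18\tau$ of one of these points. Hence \eqref{eq:q} is positive on the image of the box under any such arrow that is not timely.

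Now suppose that $q_0\le-\epsilon<0$ at some point of $\cS^0_m$, and that the machine does not accept. Assume that a live path ends at $j$ and carries $q$, and that $q(\xi)\le-\epsilon$ for some $\xi\in\cS^j_m$. By the fixed point equation, $\xi$ lies in the set \eqref{eq:succ} for some arrow from $j$ to $j'$ and some $\xi'\in\cS^{j'}_m$. Since $q$ is affine and positive near $o$, we get $q(T(\xi'))\le-\epsilon$. So the arrow is neither a return arrow nor an untimely one. It is not a final arrow either, because no live path reaches $\iota_\acc$. Thus the path extends to a live path with the same property.

We obtain an infinite live path. The positive integer $n$ decreases at each exit, so the path ends in one loop, with some matrix $L$. Let $q$ be the function carried when this loop begins. Then $q\circ L^m$ tends to the constant $q(0)$ uniformly on the box, and $q(0)\ge0$ by \eqref{eq:q0} and \eqref{eq:q}. This contradicts the bound $-\epsilon$. \qed

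\subsection{Proof of Proposition~\ref{prop:iter}}

The set $\cB_l$ consists of the points whose trajectories stay in $\cX$ up to time $l$. If $\cS_m\subset\interior\cX$, all trajectories from $\cX$ lie in $\cX$ after a fixed time, since they approach $\cS_m$ at the rate $\rho^t$. So $k(\cX)$ is finite, and $\cS_m\subseteq\cB_l$ for all $l$.

Suppose that $F$ exists. For $\cX=\cX_n$ and $l=F(\cX_n)$, the condition $\cB_{l+1}=\cB_l\ne\emptyset$ is a first-order statement, so it is decidable in $n$. It holds for $n\in\cN_\rej$. It fails for $n\in\cN_\acc$, since it would give an admissible invariant set. This contradicts Fact~\ref{fact:machine}. \qed

\subsection{Proof of Proposition~\ref{prop:convex}}

For each mode $\sigma$ of Theorem~\ref{thm:plane} we take the edges $(1,1,\sigma)$ and $(1,2,\sigma)$. We add an edge from $1$ to $2$ with matrix $0$ and disturbance set $\cX_n$, and an edge from $2$ to $1$ with matrix $0$ and disturbance set $\cW$. Since $\cW\subseteq\cS_m$, the fixed point equation gives $\cS_m^1=\cS_m$ and $\cS_m^2=\cS_m\cup\cX_n$.

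If $n\notin\cN_\acc$, then $\cS^2_m=\cX_n$ is convex. If $n\in\cN_\acc$, some $x\in\cS_m$ lies strictly beyond the line $s_nx_1+x_2=1+\nu s_n^2$. This line then meets the boundary of $\B(2)$ at a point $x'\in\cX_n$. Points of the open segment from $x'$ to $x$ are not in $\cX_n$. Those close to $x'$ are not in $\cS_m$ either, since $\cS_m$ is a compact subset of $\interior\B(2)$. So $\cS^2_m$ is not convex. \qed

\end{document}
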